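# A Sharp Lower Bound on the Size of Strong Formulations for the Heterogeneous Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a linear programming formulation of the heterogeneous vehicle routing problem must be if its gap is to be small for all distances. For every ε > 0, we find a capacity Q, a number δ > 0 and, for infinitely many n, demands for n customers with the following property. Every formulation that does not depend on the distances and has at most (2−ε)ⁿ inequalities misses the optimal value by at least δn for some symmetric distances in {1,2}. This holds for every fleet whose largest vehicle has capacity Q and the lowest fixed cost per unit of capacity, including a fleet of one type. The base 2 is best possible, since for each fixed Q dynamic programming gives an exact formulation with a smaller base.

**Key words.** Heterogeneous vehicle routing problem – Extended formulations – Integrality gap – Lower bounds

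## 1. Introduction

In the heterogeneous vehicle routing problem (*HVRP*), n customers with known demands are served by trips from a depot. Each trip is assigned a vehicle type, which limits its load and determines a fixed cost. The sum of the fixed costs and the distance traveled is minimized.

Yaman [18] gives six formulations of the *HVRP* and strengthens them by disaggregation, valid inequalities and lifting. On her 20-node instances, gaps that start above 76% end below 5% with the largest formulation. She points to the trade-off between strength and size as a subject for further study. We determine the far end of this trade-off. In the worst case, guaranteeing a sufficiently small constant gap takes almost as many inequalities, on the exponential scale, as there are subsets of customers.

The closest earlier results concern the traveling salesman problem (*TSP*), a special case of the *HVRP*. Building on Yannakakis [19], Fiorini et al. [4] show that exact formulations of the *TSP* have size $2^{\Omega(\sqrt n)}$. Rothvoss [15] improves this to $2^{\Omega(n)}$. A recent preprint [20] rules out linear and semidefinite formulations of size $2^{o(n)}$ that approximate the metric *TSP* within a factor 1.0088. These statements do not identify the base of the exponential, whereas dynamic programming [7] gives base 2. We obtain this base as a lower bound for linear formulations of vehicle routing, with a constant gap, bounded demands and two distance values. We prove nothing new for the *TSP* itself.

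The proof follows the approach of Chan et al. [2], Lee et al. [13] and Kothari et al. [12], in which a small formulation is converted into a low-degree certificate. Like Göös et al. [5], we use the number of violated parity constraints, minus one, as the slack. These arguments lose at least a constant factor in the exponent. We avoid the loss in three steps.

1. We build a parity system that is far from satisfiable, but looks satisfiable even when most of it is exposed.
2. We give a conversion to sums of squares whose failure probability has the right exponent.
3. We express the system through distances, using only a small fraction of additional customers.

Section 2 states the model and the results. Sections 3, 4 and 5 carry out the three steps. Section 6 discusses the scope of the bound.

## 2. Preliminaries

The customers form the set $N=\{1,\dots,n\}$ and have positive integer demands $q_i$. The depot is node 0. A *fleet* is a set $K$ of vehicle types with integer capacities $Q_1>\dots>Q_{|K|}$ and fixed costs $FC_k\ge0$. Any number of vehicles of each type may be used. We write $OPT(d)$ for the optimal cost under distances $d$.

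Fix the demands and the fleet. As in [2], a *formulation* consists of

- a polyhedron $P$, in any dimension,
- a point of $P$ for each feasible solution, and
- for each $d$, an affine objective whose value at each of these points is the cost of the corresponding solution.

The polyhedron and the points may depend on the demands and the fleet, but not on $d$. The *size* is the number of inequalities describing $P$. Equations are not counted. The bound $LP(d)$ is the infimum of the objective over $P$. The relaxations in [18], with any of the valid or lifted inequalities given there, are formulations in this sense.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are an integer $Q$ and a number $\delta>0$ such that, for infinitely many $n$, some demands $q_1,\dots,q_n\in\{1,\dots,Q\}$ have the following property. Take any fleet with $Q_1=Q$ and $FC_k/Q_k\ge FC_1/Q_1$ for all $k$, and any formulation of size at most $(2-\varepsilon)^n$. Then there are symmetric distances $d_{ij}\in\{1,2\}$ with*
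$$LP(d)\le OPT(d)-\delta n .$$

Such distances satisfy the triangle inequality. Since $OPT(d)\le(4+FC_1)n$, the percentage gap is at least $100\delta/(4+FC_1)$, independently of $n$.

The next proposition shows that the base cannot be improved and that $Q$ must grow as $\varepsilon\to0$. It combines the recursion of Held and Karp [7] with an ordering argument of Koivisto [11].

**Proposition 1.** *If $Q_1=Q\ge2$, there is a formulation of size $O(n^2Q^2\,2^{(1-1/(4Q))n})$ with $LP(d)=OPT(d)$ for all $d$.*

*Proof.* Use states $(S,i,w)$, where $S$ is the set of served customers, $i$ is the current node and $w$ is the load of the current trip. An arc either serves one more customer or closes the trip with a type of capacity at least $w$. This network is acyclic. Its unit flows from $(\emptyset,0,0)$ to $(N,0,0)$ form an exact formulation.

Order the trips of each solution by their smallest customer. When $j$ trips have been closed, we have $S\supseteq\{1,\dots,j\}$ and $|S|\le(j+1)Q$. So we need only the sets $S$ that contain the first $\lceil |S|/Q\rceil-1$ customers. At most $2^{0.82n}$ of them have $|S|\le n/4$, and at most $2^{n-n/(4Q)+1}$ are larger. □

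For the proof of Theorem 1, fix $\gamma\in(0,1/20)$ with $2^{1-11\gamma}>2-\varepsilon$. The constants $a,s,\Delta,h,m,L,C$ below depend only on $\gamma$. After them we choose a large constant $\beta$. Finally, a parameter $t$ tends to infinity. Logarithms are to base 2.

## 3. A System of Parity Constraints

### 3.1. Construction

Choose integers $a$ and then $s$ so that
$$\frac{4}{a\gamma^2}+\frac{8a}{s\gamma^3}\le10^{-5}. \tag{1}$$

Let $\mathcal U$ be a family of $t$ subsets of size $s$ of a set $V$. We call the members of $\mathcal U$ *blocks*, the members of $V$ *points*, and the $a$-subsets of blocks *groups*. Choose uniformly a block $u$, then a group $g\subset u$, and then distinct points $v,v'\in g$.

There is a constant $\Delta$ such that, for infinitely many $t$, some such family has every point in at least one and at most $\Delta$ blocks and satisfies, for all real functions $f$,
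$$\operatorname{Var}\mathbb E[f(v)\mid u]\le\tfrac2s\operatorname{Var}f(v),\qquad \operatorname{Var}\mathbb E[f(g)\mid v,v']\le\tfrac4a\operatorname{Var}f(g), \tag{2}$$
and, conditionally on any value of $v$,
$$\operatorname{Var}\mathbb E[f(u)\mid g]\le\tfrac{2a}s\operatorname{Var}f(u). \tag{3}$$

This follows from two theorems of Kaufman and Oppenheim. For every $s$ and $\tau>0$, there are infinitely many pure simplicial complexes of bounded degree, with maximal faces of size $s$, that are one-sided $\tau$-local spectral expanders [8]. In such a complex, and in the link of each point, the up-down walk on faces of size $i$ has second eigenvalue at most $i/(i+1)+i\tau$ [9]. Multiply these bounds over consecutive sizes and take $\tau$ small. Conditional expectation between sizes $i<i'$, in either direction, then multiplies variances by at most $2i/i'$. The use of such complexes as two-level samplers is due to Dinur and Kaufman [3].

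Let $\mu(W)=\Pr[v\in W]$ for $W\subseteq V$. Let $E$ be the set of pairs $(g,u)$ with $g\subset u$, which we call *edges*. Group $g$ lies on $r_g\le\Delta$ edges. The *weight* of a set of groups is its probability, namely $\sum r_g/|E|$.

We first place an expander code [17] on the points. For each block and each pair of its points, create one *wire* joining the pair. Let $\ell_v\ge s-1$ be the number of wires at $v$. By the Gilbert–Varshamov bound, there is a binary linear code $C_v$ on these wires with dimension at least $0.7\ell_v$ and minimum distance at least $\ell_v/20$. Put $Y=\bigoplus_vC_v$. A word $y\in Y$ *breaks* a wire between $v$ and $v'$ if $y_v$ and $y_{v'}$ differ on it.

**Lemma 1.**

(i) *If $W=\{v:y_v\ne0\}$ has $\mu(W)\le1/200$, then $y$ breaks at least a fraction $\mu(W)/40$ of the wires.*

(ii) *There is a linear form $\sigma$ on $Y$ with the following property. Whenever $\mu(W)\le1/10$, some $y$ vanishes on $W$, breaks no wire and has $\sigma(y)=1$.*

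*Proof.* (i) Write $\mu=\mu(W)$. The ends of a random oriented wire are distributed as $(v,v')$. The word $y_v$ is nonzero on this wire with probability at least $\mu/20$. By (2),
$$\Pr[v,v'\in W]\le2\,\mathbb E\,(|W\cap u|/s)^2\le2\mu^2+4\mu/s\le\mu/50 .$$
So the wire is broken with probability at least $\mu/20-\mu/50\ge\mu/40$.

(ii) Put $\ell=\sum_v\ell_v$. For a given $W$, the words that vanish on $W$ and break no wire form a space of dimension at least $0.7\ell-0.1\ell-0.5\ell>|V|$. A random form vanishes on this space with probability less than $2^{-|V|}$. A union bound over $W$ finishes the proof. □

Identify $\bigoplus_{v\in g}C_v$ with $\mathbb F_2^{h_g}$, and let $h$ be a constant bounding all $h_g$. Every point lies in a group, so we can choose vectors $\sigma_g$ with $\sigma(y)=\sum_g\sigma_g\cdot y|_g$ for all $y$.

The system has a variable $z_{gu}\in\mathbb F_2^{h_g}$ for each edge. Define
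$$Z_g=\Big\{(z_{gu})_{u\supset g}:\ \sum_{u\supset g}z_{gu}=\sigma_g\Big\},\qquad Z=\prod_gZ_g .$$
Let $Y_u$ be the space of words in $\bigoplus_{v\in u}C_v$ that break no wire with both ends in $u$. Block $u$ is *satisfied* if
$$\sum_{g\subset u}z_{gu}\cdot y|_g=0\qquad\text{for all }y\in Y_u. \tag{4}$$
For $z\in Z$, let $\operatorname{viol}(z)$ be the number of blocks that are not satisfied.

### 3.2. A functional that sees no violation

A *frame* consists of a set of groups of weight at least $\gamma$ and, for each of these groups, a set $\Phi_g$ of at least $(1/2+\gamma)r_g$ of its edges. A function on $Z$ *ignores* the frame if it depends only on the variables outside $\bigcup\Phi_g$.

**Proposition 2.** *For large $t$, there is a linear functional $\tilde{\mathbb E}$ on the real functions on $Z$ such that*

(i) $|\tilde{\mathbb E}f|\le2^{h|E|}\max|f|$;

(ii) $\tilde{\mathbb E}1=1$ *and* $\tilde{\mathbb E}\operatorname{viol}=0$;

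(iii) $\tilde{\mathbb E}(f_1+\dots+f_J)^2\ge0$ *whenever any three of the $f_j$, not necessarily distinct, ignore a common frame.*

*Proof.* For $\eta=(\eta_u)\in\bigoplus_uY_u$, put
$$\chi_\eta(z)=(-1)^{\sum_{(g,u)\in E}z_{gu}\cdot\eta_u|_g}.$$
Call a point $v$ *quiet* for $\eta$ if $\eta_u(v)=0$ for more than half of the blocks $u\ni v$. Call $\eta$ *small* if the points that are not quiet have measure at most $1/400$. Define
$$\tilde{\mathbb E}f=\mathbb E_{z\in Z}\Big[f(z)\sum_{\eta\text{ small}}\chi_\eta(z)\Big].$$
There are at most $2^{h|E|}$ vectors $\eta$, which gives (i).

*Distinct small vectors give orthogonal characters.* Suppose that $\eta,\eta'$ are small and $\chi_{\eta+\eta'}$ is constant on $Z$. Then, for each $g$, the restriction $(\eta_u+\eta'_u)|_g$ does not depend on $u\supset g$. By (3), the groups and blocks containing a given point form a connected graph. Hence $\eta_u+\eta'_u=y|_u$ for a single word $y\in Y$, and this word breaks no wire. It vanishes at every point that is quiet for both vectors. Lemma 1(i) gives $y=0$, so $\eta=\eta'$.

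Consequently $\tilde{\mathbb E}\chi_\eta=1$ for small $\eta$. The indicator of (4) is the average of $\chi_\eta$ over the vectors supported on the single block $u$. These vectors are small when $t$ is large. This proves (ii).

*Small vectors that respect a frame are closed under addition.* Fix a frame. Say that $\eta$ *respects* it if, for each of its groups $g$, the restriction $\eta_u|_g$ is the same for all $(g,u)\in\Phi_g$.

For a point $v$, consider the graph on the groups and blocks containing $v$ whose edges are those of the frame. A component is *giant* if it contains more than half of these blocks. Call $(v,g)$ *stray* if $g\ni v$ is a group of the frame and its component is not giant.

Condition on $v$ and let $U_1,U_2,\dots$ be the sets of blocks of the components. By (3),
$$\mathbb E_g\sum_i\big(\Pr[U_i\mid g]-\Pr[U_i]\big)^2\le2a/s .$$
For a stray pair, the sum is at least $\gamma^2$. So $(v,g)$ is stray with probability at most $2a/(s\gamma^2)$.

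Call $\{v,v'\}$ *certified* if it lies in a group $g$ of the frame such that neither $(v,g)$ nor $(v',g)$ is stray. For an uncertified pair, one of two things happens conditionally on $v,v'$.

- The probability that $g$ belongs to the frame is below $\gamma/2$. By (2) and Chebyshev's inequality, such pairs have probability at most $4/(a\gamma^2)$.
- The probability that $(v,g)$ or $(v',g)$ is stray is at least $\gamma/2$. By Markov's inequality, such pairs have probability at most $8a/(s\gamma^3)$.

By (1), uncertified pairs have probability at most $10^{-5}$. The points without a giant component lie only in uncertified pairs, so their measure is also at most $10^{-5}$.

If $\eta$ respects the frame, then $\eta_u(v)$ is constant over the blocks of each component for $v$. Define $\bar\eta\in Y$ by letting $\bar\eta_v$ be its value on the giant component, or 0 if there is none. The map $\eta\mapsto\bar\eta$ is linear. For a certified pair, some block $u$ lies in both giant components. Since $\eta_u\in Y_u$, the word $\bar\eta$ breaks no wire joining that pair.

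If $\eta$ is also small, the support of $\bar\eta$ has measure at most $1/400$. Lemma 1(i) improves this to $40\cdot10^{-5}$. For the sum of two such vectors, the points that are not quiet therefore have measure at most $81\cdot10^{-5}<1/400$. So the sum is small.

*Positivity.* We finish as Grigoriev [6] and Schoenebeck [16] do. Expand each $f_j$ in the characters of the affine space $Z$, taken up to sign. If $f_j$ ignores a frame, it is invariant under the translations of $Z$ supported on that frame, and so is every character in its expansion. Thus any three of the characters that occur ignore a common frame.

Let $T_{\psi\psi'}=\tilde{\mathbb E}(\psi\psi')$ for these characters. This entry is $\pm1$ if $\psi\psi'=\pm\chi_\eta$ for a small $\eta$, and 0 otherwise. If $T_{\psi\psi'}$ and $T_{\psi'\psi''}$ are nonzero, their two small vectors respect a common frame. The sum of these vectors is small, so $T_{\psi\psi''}=T_{\psi\psi'}T_{\psi'\psi''}$. Hence $T$ is block diagonal, with blocks of rank one and unit diagonal. It is positive semidefinite, which proves (iii). □

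## 4. From Nonnegative Functions to Sums of Squares

Give each group $g$ its own set $G_g$ of $\beta r_g$ *elements*. There are $n_0=\beta|E|$ elements in all. An *allocation* $x$ partitions each $G_g$ into sets $X_e$ of size $\beta$, one for each edge $e$ at $g$.

A *valuation* $\theta$ assigns a vector in $\mathbb Z_L^{h_g}$ to each element of each $G_g$, where $L$ is a power of two chosen below. For $X\subseteq G_g$, let $\theta(X)$ be the sum of these vectors over $X$. Valuations and allocations carry the uniform distribution. For a function $\alpha$ of $\theta$ and for $z\in Z$, define
$$\alpha_x(z)=\mathbb E\big[\alpha(\theta)\ \big|\ \theta(X_e)=\tfrac L2z_e\text{ for all }e\in E\big].$$
We show that if $\alpha\ge0$, then $\tilde{\mathbb E}\alpha_x$ is almost nonnegative for all but very few $x$.

### 4.1. An additive lemma

The counting of shattered cubes in the next proof follows Mendelson and Vershynin [14].

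**Lemma 2.** *Given $\xi,D>0$ and $\Delta$, there are an integer $m$ and a power of two $L$ such that the following holds for large $b$. Let $\Gamma\subseteq\mathbb Z_L^b$ consist of at least $2^{\xi b}$ vectors that are distinct modulo 2 and have all their entries in a common set of at most $\Delta$ residues. Then there is a nonempty $\Gamma'\subseteq\Gamma$ such that independent uniform $y_1,\dots,y_{2m}\in\Gamma'$ satisfy*
$$\Pr[y_1+\dots+y_m=y_{m+1}+\dots+y_{2m}]\le2^{-Db}. \tag{5}$$

*Proof.* A *cube* is a set $I$ of coordinates, together with one even and one odd residue for each $i\in I$. A set of vectors *shatters* the cube if it realizes all $2^{|I|}$ choices. Let $c(\cdot)$ count the shattered cubes, including the empty one.

Let $\Gamma_0\subseteq\Gamma$ have at least $2^{\xi b/2}$ members. By subadditivity of entropy, the parity of some coordinate $i$ has entropy at least $\xi/2$ on $\Gamma_0$. So one even and one odd residue each occur in coordinate $i$ with frequency at least some $\zeta=\zeta(\xi,\Delta)\in(0,1/2]$. Let $\Gamma_1,\Gamma_2$ be the corresponding subsets.

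A cube shattered by either subset does not use $i$. A cube shattered by both extends, through $i$, to another cube shattered by $\Gamma_0$. Hence $c(\Gamma_0)\ge c(\Gamma_1)+c(\Gamma_2)$. Iteration gives
$$\log c(\Gamma)\ge\lfloor\xi b/(2\log(1/\zeta))\rfloor .$$

At most $\Delta^{2\kappa b}\sum_{j\le\kappa b}\binom bj$ shattered cubes have $|I|\le\kappa b$. So, for a small $\kappa=\kappa(\xi,\Delta)>0$ and large $b$, some shattered cube has $|I|>\kappa b$. Let $\Gamma'$ contain one vector for each of its choices.

Take $m\ge2^{2D/\kappa}$ and $L>m$. On $\Gamma'$, the coordinates in $I$ are independent fair choices between two residues whose difference is invertible modulo $L$. In each such coordinate, the equation in (5) holds with probability $\binom{2m}m4^{-m}\le m^{-1/2}$. The probability in (5) is therefore at most $m^{-\kappa b/2}\le2^{-Db}$. □

Fix $m$ and $L$ by applying Lemma 2 with $\xi=\gamma/(h\Delta)$ and $D=4/\gamma$. Put $p=2m/(2m-1)$.

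### 4.2. One group

For a matrix-valued function $A$ on a finite set, let $\|A\|_p=(\mathbb E\operatorname{tr}|A|^p)^{1/p}$. These norms satisfy Hölder's inequality, and $\|\cdot\|_{2m}$ is dual to $\|\cdot\|_p$.

We also use the inequality of Birman, Koplienko and Solomyak (see Ando [1]). For positive semidefinite matrices $A,B$, every unitarily invariant norm of $A^{1/2}-B^{1/2}$ is at most the same norm of $|A-B|^{1/2}$. With the Schatten norm of order $2p$, it gives
$$\|(A^{1/2}-B^{1/2})^2\|_p\le\|A-B\|_p. \tag{6}$$

Fix a group $g$. Put $r=r_g$, $b=\beta r$ and $\lambda_g=2^{b/(\gamma m)}$. In this subsection, $\theta$, $x$ and $z$ refer to $g$ alone. Let $\mathbf e_z,\mathbf e'_z$, for $z\in Z_g$, be the unit vectors of $\mathbb R^{2|Z_g|}$.

**Lemma 3.** *Let $\beta$ be large. Let $A(\theta,\omega)$ be a real positive semidefinite matrix of any order, depending on $\theta$ and on a parameter $\omega$ from any finite set. To each partition $x$ of $G_g$ one can assign a set $\Phi_g$ of edges at $g$ and a positive semidefinite matrix function $A'(\omega)$ such that*

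(a) $|\Phi_g|\ge(1/2+\gamma)r$, *except for a fraction at most $2^{-(1-4\gamma)b}$ of the partitions;*

(b) $\|A'\|_p\le3(2L)^{h\Delta}\|A\|_p$;

(c) *for all $z\in Z_g$, the matrix $A_z=\mathbb E_\theta[A\mid\theta(X_e)=\frac L2z_e\text{ for all }e]$ satisfies*
$$A_z=(w_g(z)\otimes \mathrm{Id})^TA'\,(w_g(z)\otimes \mathrm{Id}),\qquad w_g(z)=\mathbf e_{z^\circ}+\lambda_g^{-1}\mathbf e'_z,$$
*where $z^\circ\in Z_g$ depends only on the coordinates of $z$ outside $\Phi_g$.*

*Proof.* Write $\lambda=\lambda_g$. For $y:G_g\to\mathbb Z_L^{h_g}$, let
$$\hat A(y)=\mathbb E_\theta\big[A\,e^{-2\pi i\langle y,\theta\rangle/L}\big].$$
This is a function of $\omega$, and $\|\hat A(y)\|_p\le\|A\|_p$. Call a map $G_g\to\mathbb F_2^{h_g}$ a *heavy pattern* if it is the reduction modulo 2 of some $y$ that takes at most $r$ values and has $\|\hat A(y)\|_p>\lambda^{-2}\|A\|_p$.

*There are at most $L^{h\Delta}2^{\gamma\beta}$ heavy patterns.* Otherwise, more than $2^{\gamma\beta}$ of them come from vectors $y$ with a common list of $r$ values. In one of the $h_g$ components, these vectors have at least $2^{\gamma\beta/h}\ge2^{\xi b}$ distinct reductions. Keep one vector for each reduction and apply Lemma 2 to this component. We obtain a set $\Gamma'$ of the full vectors for which (5) holds.

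For $y\in\Gamma'$, choose $B_y(\omega)$ with $\|B_y\|_{2m}=1$ and $\mathbb E\operatorname{tr}(B_y\hat A(y))=\|\hat A(y)\|_p$. Let $F(\theta,\omega)$ be the average of $B_ye^{-2\pi i\langle y,\theta\rangle/L}$ over $\Gamma'$. Then
$$\lambda^{-2}\|A\|_p<\mathbb E\operatorname{tr}(FA)\le\|F\|_{2m}\|A\|_p .$$
In the expansion of $\mathbb E\operatorname{tr}(F^*F)^m$, only the tuples counted in (5) survive the average over $\theta$. By Hölder's inequality, each has expected trace of modulus at most 1. Hence $\|F\|_{2m}\le2^{-Db/(2m)}=\lambda^{-2}$, a contradiction.

*Choice of $\Phi_g$.* Given $x$, consider the heavy patterns that are constant on every $X_e$. Call two edges equivalent if each of these patterns takes the same value on their two sets. Let $\Phi_g$ be a largest equivalence class.

At most $r$ patterns suffice to separate the classes. Thus the sets $\bigcup_{e\in J}X_e$, where $J$ runs over the classes, form the common refinement of at most $r$ heavy patterns. There are at most $(2L^{h\Delta})^\Delta2^{\gamma b}$ such refinements, and at most $r^r$ ways to assign the edges to the parts.

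Fix one such choice, with class sizes $r_1\ge r_2\ge\cdots$ and $r_1<(1/2+\gamma)r$. The probability that $x$ agrees with it is at most the reciprocal of
$$\prod_{i\ge2}\binom{\beta(r_1+\dots+r_i)}{\beta r_i}\ \ge\ \binom{2\beta}{\beta}^{r-r_1}\ \ge\ \frac{2^{(1-2\gamma)b}}{(2\beta+1)^r}.$$
For large $\beta$, a union bound gives (a).

*Choice of $A'$.* For $c=(c_e)\in(\mathbb Z_L^{h_g})^r$, let $y_c$ take the value $c_e$ on $X_e$. Fourier inversion gives
$$A_z=\sum_c(-1)^{\sum_ec_e\cdot z_e}\hat A(y_c).$$
Let $z^\circ$ be the lexicographically first member of $Z_g$ that agrees with $z$ outside $\Phi_g$. Then $z$ and $z^\circ$ have the same sum over $\Phi_g$. If $c$ is constant modulo 2 on $\Phi_g$, its terms in $A_z$ and $A_{z^\circ}$ therefore coincide. For every other $c$, the reduction of $y_c$ is not heavy. Hence
$$\|A_z\|_p\le L^{h\Delta}\|A\|_p,\qquad\|A_z-A_{z^\circ}\|_p\le2L^{h\Delta}\lambda^{-2}\|A\|_p. \tag{7}$$

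Let $R$ be the block row that has $A_z^{1/2}$ in position $\mathbf e_z$ and $\lambda(A_z^{1/2}-A_{z^\circ}^{1/2})$ in position $\mathbf e'_z$. Put $A'=R^TR$. Since $R(w_g(z)\otimes \mathrm{Id})=A_z^{1/2}$, we have (c). By (6),
$$\|A'\|_p=\|RR^T\|_p\le\sum_{z\in Z_g}\big(\|A_z\|_p+\lambda^2\|A_z-A_{z^\circ}\|_p\big).$$
Now (7) and $|Z_g|\le2^{h\Delta}$ give (b). □

### 4.3. All groups

**Proposition 3.** *There is a constant $C$, independent of $\beta$, such that the following holds for large $\beta$ and $t$. For every function $\alpha\ge0$, all but a fraction at most $2^{-(1-9\gamma)n_0}$ of the allocations satisfy*
$$\tilde{\mathbb E}\alpha_x\ge-C^{|E|}\,2^{-n_0/m}\,\|\alpha\|_p. \tag{8}$$

*Proof.* Regard $\alpha$ as a matrix of order one and apply Lemma 3 to the groups in turn. At each step, $\omega$ is the valuation on the groups not yet treated. There are at most $|E|$ groups. We obtain sets $\Phi_g$ and a positive semidefinite matrix $A$, all depending on $x$, such that
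$$\alpha_x(z)=w(z)^TAw(z),\qquad w(z)=\bigotimes_gw_g(z),\qquad\|A\|_{\rm op}\le\big(3(2L)^{h\Delta}\big)^{|E|}\|\alpha\|_p .$$

Call $g$ *good* if $|\Phi_g|\ge(1/2+\gamma)r_g$. The matrix function used at a step depends only on the partitions of earlier groups. So Lemma 3(a) holds conditionally on these partitions. Take a union bound over the set of groups that are not good. The good groups have weight less than $4\gamma$ with probability at most
$$2^{|E|}\,2^{-(1-4\gamma)^2n_0}\le2^{-(1-9\gamma)n_0},$$
provided that $\beta\ge1/\gamma$. Suppose from now on that their weight is at least $4\gamma$.

Expand $w=\sum_Iw_I$, where $I$ is the set of groups at which the term $\lambda_g^{-1}\mathbf e'_z$ is chosen. For each $z$, the vectors $w_I(z)$ are orthogonal and have lengths $\prod_{g\in I}\lambda_g^{-1}$. This length is at most $2^{-n_0/m}$ when $I$ has weight greater than $\gamma$. Let $w'$ be the sum over the sets $I$ of weight at most $\gamma$. Then, for all $z$,
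$$|w^TAw-w'^TAw'|\le2^{|E|+1}\,2^{-n_0/m}\,\|A\|_{\rm op}. \tag{9}$$

The vector $w_I$ does not involve the variables in $\Phi_g$ for $g\notin I$. For any three terms of $w'$, the good groups outside their three sets $I$ have weight at least $\gamma$. So the three terms ignore a common frame. Proposition 2(iii), applied to each coordinate of $A^{1/2}w'$, gives $\tilde{\mathbb E}(w'^TAw')\ge0$. Inequality (8) follows from (9) and Proposition 2(i). □

Fix $\beta\ge2/\gamma$ large enough for Proposition 3 and for $C\,2^{-\beta/(2m)}\le1/2$.

## 5. The Routing Instances

### 5.1. Demands

A *bundle* for a block $u$ consists of $\beta$ elements from each $G_g$ with $g\subset u$. It has $B=\beta\binom sa$ elements, and $n_0=Bt$. An allocation gives each block the bundle $X_u=\bigcup_{g\subset u}X_{gu}$.

We want a trip to pay for its bundle as a whole, although a distance involves only two nodes. We therefore add to each trip a customer whose demand identifies the bundle. These customers come from a pool shared by all blocks, which keeps their number small.

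Create a *marker* for each block, also denoted by $u$. Let $H$ be the graph on the elements and markers in which each set $\{u\}\cup\bigcup_{g\subset u}G_g$ is a clique, with no other adjacencies. Its degree is bounded independently of $t$. So we can label its nodes from a fixed finite set $\Lambda$ in such a way that distinct nodes within distance $2B$ in $H$ have distinct labels. We use separate labels for markers and elements.

The *name* of a bundle $X$ for $u$ is the set of labels of $\{u\}\cup X$. An allocation determines a multiset of $t$ names, and there are at most $(t+1)^{2^{|\Lambda|}}$ such multisets. Fix a most frequent one, and let $\mathcal X$ be the set of allocations that produce it. Then
$$\Pr[x\in\mathcal X]\ge(t+1)^{-2^{|\Lambda|}}. \tag{10}$$
Create one *tag* for each of the $t$ names in this multiset. The customers are the elements, the markers and the tags. Thus $n=(B+2)t$ and $n_0\ge(1-\gamma)n$.

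We write the demands and the capacity in base $B+3$. There is a leading digit, a tag digit, and one digit for each label.

| | Leading digit | Tag digit | Digit of label $j$ |
|---|---|---|---|
| Element or marker | 1 | 0 | 1 if its label is $j$, otherwise 0 |
| Tag with name $\nu$ | 1 | 1 | 0 if $j\in\nu$, otherwise 1 |
| Capacity $Q$ | $B+2$ | 1 | 1 |

The number $Q$ does not depend on $t$. A feasible trip has at most $B+2$ customers, so no carries occur when their demands are added. A trip is *full*, meaning that its load is $Q$, exactly when it consists of one tag and one node of each label in the name of that tag. Each $x\in\mathcal X$ yields $t$ full trips covering all customers. Hence $\sum_iq_i=tQ$.

### 5.2. Distances

Call $\theta$ *admissible* if $\theta(G_g)=\frac L2\sigma_g$ for every $g$. It *accepts* a bundle $X$ for $u$ if there are binary vectors $z_{gu}$ satisfying (4) such that $\theta(X\cap G_g)=\frac L2z_{gu}$ for all $g\subset u$.

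For admissible $\theta$, let the distance $d^\theta$ be 1 between

- the depot and any tag or element,
- two nodes that are adjacent in $H$, and
- a tag with name $\nu$ and a marker $u$, if $\theta$ accepts a bundle for $u$ with name $\nu$.

All other distances are 2. Put $c_0=n+t+t\,FC_1$.

For $x\in\mathcal X$, fix a solution that uses $t$ vehicles of type 1. The trip for $u$ visits a tag with the name of $X_u$, then $u$, and then the elements of $X_u$. A bundle for $u$ is determined by its name. So this solution costs
$$c_0+\operatorname{rej}(\theta,x), \tag{11}$$
where $\operatorname{rej}(\theta,x)$ is the number of bundles $X_u$ that $\theta$ does not accept.

**Proposition 4.** *For every admissible $\theta$ and every fleet as in Theorem 1,*
$$OPT(d^\theta)\ge c_0+\frac{t}{10\Delta Q}.$$

*Proof.* The capacities of the vehicles in a solution sum to at least $tQ$. This is the covering inequality (23) of [18]. So the fixed costs are at least $t\,FC_1$, and there are $t+\rho$ trips for some $\rho\ge0$. If the trips have $\rho'$ legs of length 2, the cost is at least $c_0+\rho+\rho'$. Loads are integers, so at most $\rho Q$ trips are not full.

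Consider a full trip whose legs all have length 1. It has one tag and one marker $u$, and the tag must lie between the depot and $u$. Hence $\theta$ accepts a bundle $X$ for $u$ with the name of this tag. The other customers form a path in $H$ starting at $u$, so they lie within distance $B$ of $u$ in $H$. They have the same labels as $\{u\}\cup X$. Therefore the elements on the trip are exactly those of $X$.

We obtain pairwise disjoint accepted bundles for a set $\mathcal U'$ of blocks, where
$$|\mathcal U\setminus\mathcal U'|\le\rho Q+\rho'\le Q(\rho+\rho').$$
Suppose that $|\mathcal U\setminus\mathcal U'|<t/(10\Delta)$. The union $W$ of the blocks outside $\mathcal U'$ then has $\mu(W)\le1/10$. Take the word $y$ given by Lemma 1(ii).

If $y|_g\ne0$, every block containing $g$ lies in $\mathcal U'$. The bundles of these blocks partition $G_g$, so their vectors satisfy $\sum_uz_{gu}=\sigma_g$. Since $y|_u\in Y_u$, equation (4) gives
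$$1=\sigma(y)=\sum_g\sigma_g\cdot y|_g=\sum_{u\in\mathcal U'}\sum_{g\subset u}z_{gu}\cdot y|_g=0,$$
a contradiction. Thus $\rho+\rho'\ge t/(10\Delta Q)$. □

### 5.3. Proof of Theorem 1

Put $\delta=1/(20\Delta Q(B+2))$ and let $t$ be large. Suppose that a formulation of size $M\le(2-\varepsilon)^n$ has $LP(d^\theta)>OPT(d^\theta)-\delta n$ for every admissible $\theta$. By Proposition 4, $LP(d^\theta)\ge c_0+1$. By the choice of $\gamma$,
$$M+1\le2^{(1-10\gamma)n_0}. \tag{12}$$

We use the factorization argument of Yannakakis [19]. For $x\in\mathcal X$, let $S_1(x),\dots,S_M(x)\ge0$ be the slacks of the inequalities at the point representing the solution fixed above. Let $S_0(x)=1$. By Farkas' lemma and (11), there are multipliers $\alpha_l(\theta)\ge0$ such that
$$\operatorname{rej}(\theta,x)-1=\sum_{l=0}^M\alpha_l(\theta)S_l(x) \tag{13}$$
for all admissible $\theta$ and all $x\in\mathcal X$.

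Set $\alpha_l(\theta)=0$ for the other valuations. Discard the terms with $\alpha_l\equiv0$ and rescale the rest so that $\max\alpha_l=1$. The left side of (13) is at most $t$. Hence
$$S_l(x)\le t,\qquad\sum_lS_l(x)\,\mathbb E\alpha_l\le t,\qquad\|\alpha_l\|_p\le(\mathbb E\alpha_l)^{1/p}.$$
Hölder's inequality and (12) give
$$\sum_lS_l(x)\|\alpha_l\|_p\le\Big(\sum_lS_l(x)\Big)^{1/(2m)}\Big(\sum_lS_l(x)\,\mathbb E\alpha_l\Big)^{1/p}\le t\,2^{n_0/(2m)}. \tag{14}$$

By Proposition 3 and (12), the fraction of allocations for which (8) fails for some $\alpha_l$ is at most $2^{-\gamma n_0}$. For large $t$, this is smaller than the bound in (10). So some $x\in\mathcal X$ satisfies (8) for all $l$.

Fix this $x$ and take $z\in Z$. Every valuation with $\theta(X_e)=\frac L2z_e$ for all $e$ is admissible and has $\operatorname{rej}(\theta,x)=\operatorname{viol}(z)$. Averaging (13) over these valuations gives
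$$\operatorname{viol}(z)-1=\sum_lS_l(x)\,(\alpha_l)_x(z).$$
Apply $\tilde{\mathbb E}$ to both sides. By Proposition 2(ii), (8) and (14),
$$-1\ \ge\ -t\,C^{|E|}\,2^{-n_0/(2m)}\ \ge\ -t\,2^{-|E|}.$$
This is impossible, since $|E|\ge t$. □

## 6. Concluding Remarks

Theorem 1 allows arbitrary additional variables and arbitrary coefficients. It therefore covers every further disaggregation, lifting or family of valid inequalities that might be added to the formulations of [18], as long as these do not depend on the distances. With Proposition 1, it shows that the best base for a guaranteed small gap tends to 2 as the capacity grows and the permitted gap shrinks. One vehicle type already forces this base.

The result is asymptotic. Our capacity $Q$ is very large and our $\delta$ is very small, so the theorem does not predict gaps on benchmark instances. It also does not bound the number of cuts needed for a single distance matrix.

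Nor is it a bound on running time. With integer fixed costs, our instances are weighted set covering problems with bounded set sizes and bounded weights. According to recent preprints, such problems can be solved in time $2^{o(n)}$; see [10] for unit weights and [21, Theorem 56] for the weighted case. On these instances, linear formulations are thus exponentially larger than the running time needed to solve the problem.

Our construction uses many different demand values. We leave open whether base 2 is also necessary for unit demands, and how large $\delta$ can be for a given $\varepsilon$.
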